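# Two States Suffice: Hardness of Linear Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Hu and Zhang showed that a mean-field game with linear rewards and mean-field independent dynamics can be solved through $2^{SA(T+1)}$ linear programs, where $S$ and $A$ are the numbers of states and actions and $T$ is the horizon. This paper shows that the horizon alone makes the problem hard. Finding an exact Nash equilibrium is UEOPL-hard with two states and two actions, when the action simply selects the next state and the rewards are time-dependent affine functions of the state-action distribution. So is reaching an exponentially small exploitability or MF-OMO objective. Instances of the source problem that satisfy its uniqueness promise become games with exactly one equilibrium. For fixed $S$ and $A$, the linear class is therefore polynomial-time solvable if $\min\{S,A\}=1$ and UEOPL-hard otherwise.

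## 1 Introduction

Mean-field games [9, 11] replace a large population by one player facing a flow of distributions. This removes the number of players from the cost of computing an equilibrium. In discrete time, three size parameters remain: $S$, $A$ and $T$.

Guo, Hu and Zhang [7] recast the equilibrium conditions as an optimization problem, MF-OMO, in which each term involves at most two consecutive times. For linear rewards and mean-field independent dynamics they obtain a linear complementarity problem, which they solve by enumerating $2^{SA(T+1)}$ supports [7, Proposition 12]. Since many models have few states and a long horizon, one would like to use the chain structure to make the cost polynomial in $T$.

Two states look especially favorable. One number moves forward in time, the mass of a state. One number moves backward, the difference between the two values. If the equilibrium conditions propagated this pair continuously in one direction, shooting and bisection would apply.

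**Our work and approach.** We show that no polynomial-time algorithm exists even for two states and two actions, unless every problem in the class UEOPL has one (Theorem 1). This class contains the P-matrix linear complementarity problem and simple stochastic games [6], and it is hard under cryptographic assumptions [2]. Our transition kernel is fixed and deterministic, so only the rewards carry the input. The result concerns exact or exponentially accurate solutions.

The proof has two parts. Section 4 shows that a two-state game can apply one sequence of simple planar maps forward in time and another backward in time. Its equilibria are then the intersections of two curves. Section 5 shows that polynomially many such maps can draw exponentially long curves whose intersections are hard to find.

The difficulty in the second part is that both coordinates hold the point being drawn, which leaves no workspace for computation. We overcome it by folding a strip so that one run of a subroutine acts on three parts of the strip at once (Lemma 7).

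**Related work.** Yardim, Goldman and He [13] prove PPAD-completeness for linear rewards and mean-field independent dynamics, with state and action spaces that grow with the input.

For spaces of fixed size, the closest result is due to Deligkas, Fearnley and Savani [4]: polymatrix games on a path are PPAD-hard with 400 actions. Reading the path as time gives hard linear mean-field games with $S=A=400$. With two actions, however, games on a path are solvable in polynomial time [5], so that route cannot reach two states. Our rewards use the *joint* state-action distribution allowed in [7]. Like [4], we store many bits in one real number.

Adler, Daskalakis and Demaine [1] studied the complexity of the Jordan curve theorem. Hollender, Maystre and Risse [8] proved that intersecting two curves parametrized by circuits is UEOPL-hard. Our reduction contains a version of their result, which we prove directly because we need curves of a special shape. The new point is that such curves can be generated within the plane, without auxiliary coordinates. The folding is modeled on Smale's horseshoe [12].

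## 2 Problem setup

We use the model of [7] and its arXiv numbering. There are finite sets $\mathcal S$ and $\mathcal A$, times $\mathcal T=\{0,\dots,T\}$, an initial distribution $\mu_0$, transitions $P_t(s'|s,a)$ and rewards $r_t(s,a,L_t)$. Here $L_t$ is the population's distribution on $\mathcal S\times\mathcal A$. The game is *linear* if each $r_t(s,a,\cdot)$ is affine. All data are rational, written in binary, and listed for each $t$.

A policy $\pi$ induces a flow $L^\pi$. Its exploitability $\mathrm{Expl}(\pi)$ is the most that one player can gain by deviating while the flow stays at $L^\pi$. The pair $(\pi,L^\pi)$ is a *Nash equilibrium* if $\mathrm{Expl}(\pi)=0$. Equivalently, every pair $(s,a)$ with $L_t^\pi(s,a)>0$ attains the maximum in the Bellman equation. An equilibrium exists whenever the data are continuous in $L_t$ [7, Proposition 1].

**Definition 2.1 (Switching game).** A switching game is a linear game with $\mathcal S=\mathcal A=\{0,1\}$, uniform $\mu_0$, transitions $P_t(s'|s,a)=\mathbf 1_{\{s'=a\}}$, and rewards in $[-1,1]$.

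**MF-OMO.** For a switching game, let $\mathcal Q$ be the polyhedron of triples $(L,V,z)$ with $L\ge0$, $z\ge0$, $V_{T+1}=0$ and
$$\sum_aL_0(s,a)=\tfrac12,\qquad \sum_aL_{t+1}(s,a)=\sum_{s'}L_t(s',s)\quad(t<T),$$
$$z_t(s,a)=V_t(s)-r_t(s,a,L_t)-V_{t+1}(a).$$
MF-OMO minimizes $z^\top L$ plus the squared residuals of these equations over a bounded convex set. We use three facts from [7].

- **(F1)** A point of $\mathcal Q$ with $z^\top L=0$ gives an equilibrium, whose policy is obtained by normalizing $L$ (Theorem 4).
- **(F2)** The flow $L^\pi$ and its optimal value functions give a point of $\mathcal Q$ with $z^\top L=\mathrm{Expl}(\pi)$ (proof of Theorem 9).
- **(F3)** A feasible point of MF-OMO with objective at most $\epsilon^2\le1$ gives, by normalizing $L$, a policy of exploitability at most $2^{O(T+1)}\epsilon$ (Theorem 8).

**Definition 2.2 (UniqueEOPL [6]).** The input consists of circuits $\mathsf s,\mathsf p:\{0,1\}^n\to\{0,1\}^n$ and a circuit $\mathsf v$ with nonnegative integer values. They satisfy $\mathsf p(0)=0\ne\mathsf s(0)$ and $\mathsf v(0)=0$. The task is to find one of the following.

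- **(U)** An $x$ with $\mathsf p(\mathsf s(x))\ne x$.
- **(V1)** An $x\ne\mathsf s(x)$ with $\mathsf p(\mathsf s(x))=x$ and $\mathsf v(\mathsf s(x))\le\mathsf v(x)$.
- **(V2)** An $x\ne0$ with $\mathsf s(\mathsf p(x))\ne x$.
- **(V3)** Distinct $x,y$, neither fixed by $\mathsf s$, with $\mathsf v(x)=\mathsf v(y)$ or $\mathsf v(x)<\mathsf v(y)<\mathsf v(\mathsf s(x))$.

Solutions of types (V1)–(V3) are called *violations*. UEOPL is the class of search problems that reduce to UniqueEOPL in polynomial time.

## 3 Hardness of two-state mean-field games

**Theorem 1.** *Finding a Nash equilibrium of a switching game is UEOPL-hard. The reduction maps every UniqueEOPL instance without violations to a game with exactly one Nash equilibrium $(\pi,L)$.*

**Corollary 2.** *There is a constant $c$ such that the following problems are UEOPL-hard for switching games of encoding length $n$:*

1. *finding a policy of exploitability at most $2^{-n^c}$;*
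2. *finding a feasible point of MF-OMO with objective at most $2^{-n^c}$.*

Thus, unless UEOPL is solvable in polynomial time, no method minimizes MF-OMO to accuracy $\epsilon$ in time polynomial in $n$ and $\log(1/\epsilon)$. This covers any efficient initialization followed by the locally convergent method of [7, Theorem 11].

The numbers of states and actions in Theorem 1 cannot be lowered.

**Corollary 3.** *Fix $S$ and $A$. Finding a Nash equilibrium of a linear game with mean-field independent dynamics takes polynomial time if $\min\{S,A\}=1$, and is UEOPL-hard otherwise.*

## 4 Connecting Nash equilibria with planar maps

Write $[x]_c=\max\{-c,\min\{x,c\}\}$ and $[x]=[x]_1$. All constants in the constructions are rational.

The first step realizes a forward-backward system. In it, $\xi_t$ is the rescaled excess mass of state 1, $\eta_t$ is the value difference, and $\zeta_t$ is the rescaled net flow into state 1.

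**Lemma 4.** *For $t\in\mathcal T$, let $\gamma_t>0$ and let $p_t,q_t:\mathbb R^2\to\mathbb R$ be affine. Let $\Lambda\ge1$ bound all $\gamma_t$ and the absolute values of all coefficients. Put $\sigma=1/(4(T+1)(\Lambda+1))$, and let $K\ge3^{T+2}\Lambda/\sigma$. One can construct in polynomial time a switching game whose equilibria are in bijection with the solutions of*
$$\xi_{t+1}=\xi_t+\zeta_t,\qquad \eta_t=\eta_{t+1}+p_t(\xi_t,\zeta_t),\qquad \eta_{t+1}+q_t(\xi_t,\zeta_t)=K(\zeta_t-[\zeta_t]_{\gamma_t})\tag{1}$$
*that satisfy $\xi_0=0$, $\eta_{T+1}=0$ and $|\zeta_t|\le\gamma_t+1$ for all $t$.*

**Definition 4.1 (Program).** A *ridge map* of the plane is a map $X\mapsto X+[\ell(X)]\,w$, with $\ell$ affine and $w\in\mathbb R^2$. A *program* is a list of ridge maps, identified with their composition. Given programs $F,G$ and nonparallel lines $\Gamma_1,\Gamma_2$, a *meeting* is a pair $(X_1,X_2)\in\Gamma_1\times\Gamma_2$ with $F(X_1)=G(X_2)$.

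Translations are ridge maps. Conjugating a program by an invertible affine map gives a program of the same length.

**Theorem 5.** *Given $F,G,\Gamma_1,\Gamma_2$, one can construct in polynomial time a switching game whose equilibria are in bijection with the meetings. The meeting corresponding to a rational equilibrium is computable in polynomial time.*

## 5 Drawing long curves with short programs

Below, PL means continuous and piecewise linear with finitely many pieces. The *shear by $g$* is the map $(x,y)\mapsto(x,y+g(x))$.

**Lemma 6.** *Let $g$ and $\varphi$ be PL functions given by lists of pieces, with $g$ and $\varphi-\mathrm{id}$ bounded. Programs for the shear by $g$ and for $(x,y)\mapsto(\varphi(x),y)$ can be written in polynomial time. The same holds with the coordinates exchanged.*

We need such maps with exponentially many pieces, but only on strips $\Sigma_B=\mathbb R\times[-B,B]$. Call a family of maps *programmable* if, from the description of a map and an integer $B\ge1$, one can write in polynomial time a program that agrees with the map on $\Sigma_B$.

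**Definition 5.1 (Cell map).** Let $0<\delta\le\min\{W,W'\}$. A *cell map* of type $(W,W',\delta)$ is a continuous map $H(x,y)=(\psi(x),y+g(x))$ such that

- $g(x)=0$ and $\psi(x)=x\mp(W-W')$ whenever $\pm x\ge W-\delta$;
- $|\psi(x)|\le W'-\delta$ whenever $|x|\le W-\delta$.

Its *tripling* $\widetilde H$ equals $H$ for $|x|\le W$, and is given for $\pm x\ge W$ by
$$\widetilde H(X)=(\pm2W',0)-H\big((\pm2W,0)-X\big).$$

The tripling is a cell map of type $(3W,3W',\delta)$ with the same $\sup|g|$. After $k$ triplings there are $3^k$ cells $|x-2Wi|\le W$, where $|i|\le(3^k-1)/2$. On an even cell the map is $X\mapsto H(X-(2Wi,0))+(2W'i,0)$. On an odd cell the same formula holds with $H^-(X)=-H(-X)$ in place of $H$.

**Lemma 7 (Tripling).** *Let $H$ be a cell map, let $B\ge1$, and let $B_1\ge B+\sup|g|$. Suppose that a program agrees with $H$ on the strip of half-width $46B_1\max\{W,W'\}/\delta$. Conjugating it by $X\mapsto-X$ and adding $O(1)$ explicit ridge maps gives a program that agrees with $\widetilde H$ on $\Sigma_B$.*

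The inner program is used only once, and the logarithm of the required width grows additively. Hence the lemma can be nested polynomially many times: fix integer widths from the outside in, then write the programs from the inside out. We apply it in two ways.

**Proposition 8.** *Let a circuit compute integers $h(j)$ for $0<j<2^n$. Put $h(j)=0$ at all other integers, and interpolate linearly. Then the shear by $h$ is programmable.*

A *lap* of a PL function is a maximal interval of monotonicity. For positive integers $M,D$, let $Z_{k,D}$ be the odd PL function with slopes $\pm1$ and $3^k-1$ decreasing laps of length $M$, separated by increasing laps of length $M+D$. Its two unbounded laps are increasing.

**Proposition 9.** *The map $(x,y)\mapsto(Z_{k,D}(x),y)$ is programmable, with $k$ given in unary and $M,D$ in binary.*

Together, these two maps draw hard curves.

**Theorem 10.** *From a UniqueEOPL instance one can construct in polynomial time $F,G,\Gamma_1,\Gamma_2$ such that every rational meeting yields a solution in polynomial time. If the instance has no violations, there is exactly one meeting.*

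Theorem 1 is the composition of Theorems 10 and 5.

## 6 Proofs of main results

### 6.1 Proof of Lemma 4

Define the following affine functions of a distribution $L$:
$$\xi=\frac{L(1,0)+L(1,1)-\frac12}{\sigma},\qquad \zeta^+=\frac{L(0,1)}\sigma,\qquad \zeta^-=\frac{L(1,0)}\sigma,$$
$$\zeta=\zeta^+-\zeta^-,\qquad c_t=K(\gamma_t-\zeta^+-\zeta^-).$$
With $p_t,q_t$ evaluated at $(\xi,\zeta)$, take the rewards
$$r_t(0,0)=0,\qquad r_t(0,1)=c_t+q_t,\qquad r_t(1,1)=p_t,\qquad r_t(1,0)=p_t+c_t-q_t.$$
A common positive factor brings them into $[-1,1]$ without changing the equilibria, so we work with them as written.

For a flow $L^\pi$ we have $\xi_0=0$ and $\xi_{t+1}=\xi_t+\zeta_t$, where the case $t=T$ defines $\xi_{T+1}$. Let $\eta_t$ be the optimal value of state 1 minus that of state 0, with $\eta_{T+1}=0$. Put $g_t=\eta_{t+1}+q_t$. The gain from switching rather than staying is $c_t+g_t$ in state 0 and $c_t-g_t$ in state 1. Hence
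$$\eta_t=\eta_{t+1}+p_t+(c_t-g_t)_+-(c_t+g_t)_+.\tag{2}$$
The last two terms contribute at most $2|g_t|$ in absolute value, whatever $K$ is. Since $|p_t|,|q_t|\le3\Lambda/\sigma$, we get $|\eta_t|\le3|\eta_{t+1}|+9\Lambda/\sigma$. Therefore $|g_t|\le3^{T+2}\Lambda/\sigma\le K$.

Consider an equilibrium. If a positive mass switches at time $t$, then $c_t+|g_t|\ge0$. So in all cases $\zeta_t^++\zeta_t^-\le\gamma_t+1$. The total switching mass over the horizon is then at most $1/4$, so a positive mass stays in each state at each time. Optimality now reads
$$c_t\pm g_t\le0,\qquad \zeta_t^\pm(c_t\pm g_t)=0.\tag{3}$$
In particular $c_t\le0$, so some mass switches, and $c_t=-|g_t|$.

If $g_t>0$, then $\zeta_t^-=0$ and $\zeta_t=\gamma_t+g_t/K$. The case $g_t<0$ is symmetric. If $g_t=0$, then $\zeta_t^++\zeta_t^-=\gamma_t$. Together with (2), this proves (1) and
$$\zeta_t^++\zeta_t^-=\max\{\gamma_t,|\zeta_t|\}.\tag{4}$$
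Thus the solution of (1) determines $L$. It also determines $\pi$, because both states always have positive mass.

Conversely, take a solution as in the lemma, and define $\zeta_t^\pm$ by (4) and $\zeta_t^+-\zeta_t^-=\zeta_t$. The total switching mass is at most $1/4$, so these numbers define a flow. The third equation of (1) gives (3). Backward induction in (2) identifies $\eta_t$ with the value difference, and (3) then shows that the flow is an equilibrium. ∎

### 6.2 Proof of Theorem 5

Choose affine coordinates $(\xi,\eta)$ in which $\Gamma_1=\{\xi=0\}$ and $\Gamma_2=\{\eta=0\}$. List the successive images of $X_1$ under the ridge maps of $F$, followed by those of $X_2$ under $G$ in reverse order. A meeting is thus a sequence of points from $\Gamma_1$ to $\Gamma_2$. Consecutive points $X=(\xi,\eta)$ and $X'=(\xi',\eta')$ satisfy a prescribed relation, which we call a *link*.

*Step 1: Two kinds of links.* Call a link *triangular* if it has the form
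$$\xi'=a\xi+e\eta'+f,\qquad \eta=d\eta'+f'.\tag{5}$$
Let $\mathrm{Sgn}$ be the set-valued sign, with $\mathrm{Sgn}(0)=[-1,1]$. Then $u=[s]$ if and only if $u\in\mathrm{Sgn}(s-u)$. So a ridge map, applied in either direction, gives a link
$$X'=X+uw,\qquad u\in\mathrm{Sgn}(\ell(X')+\theta u)$$
for suitable $w$ and $\theta$. If $w=0$ or $\ell$ is constant, this is a translation, which is triangular.

Otherwise, let $(\ell_1,\ell_2)$ be the gradient of $\ell$. Pick $e\in\{0,1,2\}$ such that $w_1+ew_2$ and $\ell_2-e\ell_1$ are both nonzero. The coordinate change
$$(\xi,\eta)\mapsto\Big(\frac{\xi+e\eta}{w_1+ew_2},\ (\ell_2-e\ell_1)\eta\Big)$$
and its inverse are triangular links. In the new coordinates the link takes the form
$$\xi'=\xi+u,\qquad \eta=\eta'+bu,\qquad u\in\mathrm{Sgn}(\eta'+c\xi+c_0+\theta u),\tag{6}$$
with new constants. We may therefore assume that every link is (5) or (6).

*Step 2: Realizing (6).* Let $K_1=2+2\max\{|b|,|c|,|c_0|,|\theta|\}$, where the maximum runs over all links (6) and is zero if there are none. Let $K\ge K_1$, and put $\kappa=(K-c)/(K-\theta)\in[1/3,3]$.

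Insert two points $(\bar\xi,\bar\eta)$ and $(\bar\xi',\bar\eta')$ between $X$ and $X'$. Attach them by the triangular links
$$\bar\xi=\kappa\xi,\quad \eta=(1-b/K)\bar\eta\qquad\text{and}\qquad \xi'=\frac{(K-\theta)\bar\xi'-\eta'-c_0}K,\quad \bar\eta'=\eta'.$$
Join the inserted points by one stage of (1), called *nonlinear*, with
$$\gamma=1,\qquad q=c\bar\xi/\kappa+c_0+\theta\zeta,\qquad p=\frac{b(K\zeta-q)}{K-b}.$$
For $u=[\zeta]$, the third equation of (1) becomes
$$(K-\theta)(\zeta-u)=\eta'+c\xi+c_0+\theta u.\tag{7}$$
As $K>\theta$, its solutions $\zeta$ correspond bijectively to the values $u$ allowed in (6). The first two equations of (1) give
$$(K-\theta)\bar\xi'=K(\xi+u)+\eta'+c_0,\qquad \bar\eta=\frac{K(\eta'+bu)}{K-b}.\tag{8}$$
So the three relations compose to (6), and $X,X'$ determine the inserted points.

*Step 3: Realizing (5).* Put $e_1=1+|e|$. The link (5) is the composition of
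$$\bar\xi=a\xi+e_1\bar\eta+f,\quad \eta=-d\bar\eta+f'\qquad\text{and}\qquad \xi'=\bar\xi+(e_1+e)\eta',\quad \bar\eta=-\eta',$$
with a uniquely determined middle point. We may thus assume $e\ge1$.

For such a link use one stage of (1), called *linear*, with
$$q=\frac{(a-1)\xi+f-\zeta}e,\qquad p=(1-d)q+f'.$$
In the third equation of (1), the left side is strictly decreasing in $\zeta$ and the right side is nondecreasing. Suppose that
$$|(a-1)\xi+e\eta'+f|\le\gamma.\tag{9}$$
Then both sides vanish at $\zeta=(a-1)\xi+e\eta'+f$, which is therefore the only solution. Under (9), the stage is equivalent to (5).

*Step 4: Choosing the constants.* Number the stages $0,\dots,T$. All coefficients introduced so far, including $a-1$, are bounded in absolute value by some $\Lambda_0\ge1$ that is independent of $K\ge K_1$.

In (5) and (8), the earlier $\eta$ is bounded in terms of the later one, without reference to $\xi$. Starting from $\eta_{T+1}=0$, these relations give a bound $B$ on all $|\eta_t|$ that is independent of $K$ and of the $\gamma_t$.

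Now proceed forward in time. Put $\Xi_t=\sum_{s<t}(\gamma_s+1)$, and set $\gamma_t=\Lambda_0(\Xi_t+B+1)$ at each linear stage. Finally let $\Lambda=\max\{\Lambda_0,B,\gamma_0,\dots,\gamma_T\}$, take $\sigma$ from Lemma 4, and set $K=\max\{K_1,3^{T+2}\Lambda/\sigma\}$. All these numbers have polynomial bit length.

A solution as in Lemma 4 has $|\xi_t|\le\Xi_t$. Suppose that the linear stages after $t$ realize their links. Then $|\eta_{t+1}|\le B$, so (9) holds at $t$ if that stage is linear. Backward induction shows that all links hold, and we obtain a meeting.

Conversely, a meeting determines all $(\xi_t,\eta_t,\zeta_t)$, with $|\eta_t|\le B$. Suppose that $|\xi_t|\le\Xi_t$. At a linear stage, (9) holds and $|\zeta_t|\le\gamma_t$. At a nonlinear stage, the right side of (7) has absolute value at most $B+3\Lambda/\sigma\le K/2\le K-\theta$, so $|\zeta_t|\le2$. Forward induction gives a solution as in Lemma 4.

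The two correspondences are inverse to each other. The meeting is $((0,\eta_0),(\xi_{T+1},0))$, which is computed from $L$ by dynamic programming. ∎

### 6.3 Proof of Lemma 6

A bounded PL function is a constant plus a sum of terms $c_i[\ell_i(x)]$, one for each bounded piece. This gives the shear.

Next, put $\varphi_1(x)=\int_0^x|\varphi'|$. Then $\varphi=\varphi_2\circ\varphi_1$, where $\varphi_2$ has slopes $\pm1$ and is increasing near $\pm\infty$. The ridge map $x\mapsto x+(s-1)[x-x_0]_c$ rescales one interval by the factor $s$ and translates its two sides. One such map per bounded piece, followed by a translation, gives $\varphi_1$.

If $\varphi_2$ is not a translation, let $[x_0-c,x_0+c]$ be its shortest lap, and put $\rho(x)=x-2[x-x_0]_c$. Both neighboring laps have length at least $2c$. Hence $\varphi_2$ is constant on the fibers of $\rho$. So $\varphi_2=\varphi_3\circ\rho$, where $\varphi_3$ is of the same kind and has two fewer laps. Repeat this step. All lap lengths that occur are signed sums of the original ones, so their bit lengths stay polynomial. ∎

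### 6.4 Proof of Lemma 7

Put
$$\nu=\delta/5,\qquad \alpha=2B_1/\nu,\qquad C=2\alpha\max\{W,W'\}+3B_1,\qquad \vartheta(t)=\tfrac12(1+[t/\nu]).$$
Let $k_W$ be the odd function that is constant for $x\ge3W$ and satisfies
$$k_W(x)=\alpha(W-|x-W|)+C\vartheta(x-W)\qquad(0\le x\le3W).$$
Let $\omega$ be an odd PL function with $|\omega|\le B_1$, equal to the identity on $[-B_1,B_1]$ and to zero outside $(-2B_1,2B_1)$. Define the odd homeomorphism $E_W(x,y)=(x_2,y_2)$ by four shears:
$$y_1=y+k_W(x),\qquad x_1=x-2[y_1/\alpha]_W,$$
$$y_2=y_1+\alpha[x_1]_W,\qquad x_2=x_1-2\omega(y_2)/\alpha.$$
Define $E_{W'}$ with the same $\nu,\alpha,C,\omega$. By Lemma 6, these maps and their inverses are programs of length $O(1)$.

The map $E_W$ folds $\Sigma_{B_1}$ into three horizontal layers. For $|y|\le B_1$ there are three cases, up to symmetry.

*(a) The middle layer, $|x|\le W-\nu$.* Here $y_1=y+\alpha x$. Since $2|y|/\alpha\le\nu$, neither clipping is active. Thus $x_1=-x-2y/\alpha$ and $y_2=-y$, which gives $E_W(x,y)=(-x,-y)$.

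*(b) The outer layer, $x\ge W+\nu$.* Here $y_1=y+C+\alpha(2W-\min\{x,3W\})\ge\alpha W$. Thus $x_1=x-2W$ and $y_2=y+C\ge2B_1$, which gives $E_W(x,y)=(x-2W,y+C)$.

*(c) The bend, $x=W+t$ with $|t|\le\nu$.* Here $y_1=\alpha W+m$, where $m=y-\alpha|t|+C\vartheta(t)\ge-3\alpha\nu/2$. Then $x_1=-W+t_1$, where $t_1=t-2\min\{m/\alpha,0\}\le4\nu$, and $y_2=m+\alpha\max\{t_1,0\}$. Hence
$$E_W(W+t,y)=(-W,0)+e(t,y),$$
where $e$ does not depend on $W$ and its first coordinate is at most $5\nu=\delta$.

The same formulas hold for $W'$. We claim that
$$H^-\circ E_W=E_{W'}\circ\widetilde H\quad\text{on }\Sigma_B.\tag{10}$$
If $X\in\Sigma_B$ is in case (a) or (b) for $W$, then Definition 5.1 places $\widetilde H(X)\in\Sigma_{B_1}$ in the same case for $W'$. In case (a), both sides of (10) equal $-H(X)$. In case (b), both equal $-H((2W,0)-X)+(0,C)$, because $H^-$ commutes with vertical translations.

In case (c), $H^-$ translates $E_W(X)$ by $(W-W',0)$, while $\widetilde H(X)=(W'+t,y)$. Both sides then equal $(-W',0)+e(t,y)$. Negative $x$ follows from oddness, with $H$ and $H^-$ exchanged. This proves (10).

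Finally, $E_W$ maps $\Sigma_B$ into $\Sigma_{2C}$, and $2C\le46B_1\max\{W,W'\}/\delta$. So the given program, conjugated by $X\mapsto-X$, may replace $H^-$ in $E_{W'}^{-1}\circ H^-\circ E_W$. ∎

### 6.5 Proof of Proposition 8

Let $\beta(i)\in\{0,1\}$ be computed by a circuit for $0\le i<3^n$.

*Step 1: A shear with the right values near the integers.* Store $i$ in an $m$-bit register, padded with leading zeros. Allow two operations: the cyclic left shift, and an arbitrary map on the three leading bits. These can permute the bits and evaluate gates. So, for polynomial $m\ge3$, polynomially many operations leave $\beta(i)$ in the leading bit.

The three leading bits divide $\{0,\dots,2^m-1\}$ into eight consecutive blocks. On block $r\in\{0,\dots,7\}$, an operation $\tau$ agrees with an affine function $\tau_r$ of slope 1 or 2.

Put $W=2^m+1$. Say that a continuous $f$ *represents* a table $c$ with tolerance $\rho\le1/4$ if

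- $|f|\le1$, and $f(x)=0$ for $|x|\ge W-1$;
- $f=c(j)$ on $[j-\rho,j+\rho]$ for every integer $0\le j<2^m$.

The leading-bit table is represented, with tolerance $1/4$, by a PL function with five pieces.

Suppose that $f$ represents $c$. The shear by $f$ is a cell map of type $(W,W,1)$. Three triplings give the shear by a function $\tilde f$ that vanishes for $|x|\ge27W$. It satisfies $\tilde f(x+4Wl)=f(x)$ for $|x|\le W$ and integers $|l|\le6$.

Choose an increasing PL homeomorphism $\chi$ with $O(1)$ pieces, slope 1 near infinity, $\chi(\pm(W-1))=\pm27W$, and
$$\chi(x)=\tau_r(x)+4W(r-4)$$
on the interval spanned by block $r$, enlarged by $\rho/2$ on each side. This is possible because the prescribed images are disjoint, in increasing order, and inside $(-27W,27W)$.

Then $\tilde f\circ\chi$ represents $c\circ\tau$ with tolerance $\rho/2$. Its shear is obtained by applying $\chi$ to $x$, shearing by $\tilde f$, and applying $\chi^{-1}$. This uses the previous program once. Processing the operations from last to first gives a programmable shear by some $f$ with $f=\beta(i)$ on $[i-\rho,i+\rho]$, where $\rho$ has polynomial bit length.

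*Step 2: Widening the tolerance.* Let $\psi$ be an odd increasing PL homeomorphism with $\psi(1/4)=\rho$ that is the identity for $|x|\ge3/8$. Both $\psi$ and $\psi^{-1}$ define cell maps of type $(\frac12,\frac12,\frac18)$ with $g=0$. Triple each of them $n+1$ times, and apply the results before and after the shear of Step 1. We may now assume that
$$f=\beta(i)\ \text{ on }[i-\tfrac14,i+\tfrac14]\qquad(0\le i<3^n).$$

*Step 3: Removing the uncontrolled values.* Let $\Delta(x)=\max\{0,1-4|x|\}$, and let $c\ne0$ be a constant. Tripling the shear by $\pm c\Delta$ exactly $n$ times and translating gives the shear by
$$b(x)=c\sum_{0\le i<3^n}(-1)^i\Delta(x-i).$$
Put $R=B+2|c|$. Let $\lambda$ be the PL homeomorphism that is the identity up to $R$, has slope $1/2$ on $[R,3R]$, and has slope 1 afterward. Perform the following operations on $y$, in order:
$$\text{add }2Rf(x),\quad \text{apply }\lambda,\quad \text{add }b(x),\quad \text{apply }\lambda^{-1},\quad \text{subtract }2Rf(x)+b(x).$$
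Multiples of a shear are obtained by conjugating with a vertical scaling. On $\Sigma_B$ all intermediate heights are $O(R)$, so the composition is programmable.

Where $b(x)=0$, the composition is the identity, whatever $f(x)$ is. Where $b(x)\ne0$, we have $f(x)\in\{0,1\}$. If $f(x)=0$, the result is $y$. If $f(x)=1$, the fourth operation outputs $y+2R+2b(x)$, so the result is $y+b(x)$. We have programmed the shear by
$$c\sum_i\beta(i)(-1)^i\Delta(x-i).\tag{11}$$

*Step 4: Summation.* We have
$$h(4x)=\sum_{r=0}^3\sum_ih(4i+r)\,\Delta(x-i-r/4).$$
Expand the positive and negative parts of $(-1)^ih(4i+r)$ in binary. This writes $h(4x)$ as a sum of polynomially many translates of functions (11), with $c=\pm2^l$. Compose their shears on a sufficiently wide strip, and conjugate by a horizontal scaling. ∎

### 6.6 Proof of Proposition 9

The function $\psi=Z_{1,D}$ equals $x-2M$ for $x\ge(3M+D)/2$. Its local extreme values are $\pm(M+D)/2$ and $\pm(M-D)/2$. It therefore defines an odd cell map with $g=0$ and
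$$W=\tfrac32(2M+D),\qquad W'=W-2M=\tfrac12(2M+3D),\qquad \delta=M/2.$$
Let $\Psi$ be the function obtained after $k-1$ triplings. We claim that
$$Z_{k,D}=Z_{k-1,3D}\circ\Psi.$$
Indeed, $\Psi$ sends the interval $|x-2Wi|\le W-\delta$ into $|x-2W'i|\le(M+3D)/2$, on which $Z_{k-1,3D}$ has slope 1. Here the composition is a translate of $\psi$, consisting of three increasing pieces of length $M+D$ separated by two decreasing pieces of length $M$. The gaps between these intervals have length $M$, and $\Psi$ translates them onto the decreasing laps of $Z_{k-1,3D}$. On the two unbounded intervals both maps have slope 1. So the two sides of the claim are odd functions with the same slopes.

Since $Z_{0,D}$ is the identity, $k$ applications of the claim finish the proof. ∎

### 6.7 Proof of Theorem 10

If $0$ is already a solution, output empty programs and any two nonparallel lines. Assume from now on that it is not.

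*Step 1: An increasing graph.* Give the string $x$ the integer key $2^n\mathsf v(x)+x$, and choose $N=3^k$ above all keys. On $\{0,\dots,N-1\}$, draw an edge from the key of $x$ to the key of $\mathsf s(x)$ whenever $\mathsf p(\mathsf s(x))=x$ and $\mathsf v(\mathsf s(x))>\mathsf v(x)$.

Every edge $(i,j)$ has $i<j$. In-degrees and out-degrees are at most one, neighbors are computable in polynomial time, and $0$ has an outgoing edge. Each of the following gives a solution.

- **A sink**, meaning a non-isolated vertex with no outgoing edge. Its string $y$ has $\mathsf p(y)\ne y$, so it satisfies (U) or (V1).
- **A source other than $0$**, meaning a non-isolated vertex with no incoming edge. Either its string $y$ satisfies (V2), or $\mathsf p(y)$ satisfies (V1).
- **An overlap**, meaning an edge $(i,j)$ and a non-isolated vertex $v$ with $i<v<j$. If $v$ or $j$ is a sink, the first case applies. Otherwise none of the three strings is fixed by $\mathsf s$, and their potentials are nondecreasing. Two of them then satisfy (V3).

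*Step 2: The red curve.* Put $M=4N$. Consider the curve that runs along the horizontal axis from left to right, with one detour for each edge $(i,j)$. The detour replaces the segment from $(4j,0)$ to $(4j+2,0)$ by
$$(4j,0)\to(4j,1)\to(4i+2,1)\to(4i+2,Y)\to(4j+2,Y)\to(4j+2,0),\tag{12}$$
where $Y=M-4(j-i)+2\ge6$.

Translate the argument and the value of $Z_{k,4}$ to obtain a function $Z$ such that, with $x_j=j(2M+4)$,
$$Z(x_j+t)=4j+|t-M|-M\qquad(1\le j<N,\ 0\le t\le2M+4).$$
Let $h=0$ outside $[x_1,x_N]$. Define $h(x_j+t)$ as follows.

- If $j$ has no incoming edge, it equals $\min\{|t-M|-M,0\}$.
- If $j$ has an incoming edge, it is the height reached at time $t$ by following (12) at unit speed and continuing to $(4j+4,0)$.

Then $h$ is as in Proposition 8, and $|h|\le M$. Apply the shear by $h$, then $Z$ on the first coordinate, then $(x,y)\mapsto(x+|y|,y)$, and then $(x,y)\mapsto(x,\max\{y,0\})$. On $\Sigma_M$, the last two maps are supplied by Lemma 6. We obtain a program $F_0$ with
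$$F_0(x,0)=\big(Z(x)+|h(x)|,\ \max\{h(x),0\}\big).$$

This traces the curve. If $j$ has no incoming edge, the point waits at $(4j,0)$ for time $2M$ and then moves to $(4j+4,0)$.

If $j$ has an incoming edge, consider the first coordinate minus the second along the intended path. It decreases at unit speed on the first three segments of (12), which have total length $M$. It then increases at unit speed for the remaining length $M+4$. So it equals $Z(x_j+t)$, as required.

Next, bend the two ends with the map
$$J(x,y)=\big(x,\ y-4x+4\max\{2,\min\{x,4N\}\}\big).$$
It fixes the region $2\le x\le4N$, which contains all detours. Call the image of the curve *red*. The map $J$ is $J_0(x,y)=(x,y-4x)$ followed by a bounded shear. Hence $F=J\circ F_0\circ J_0^{-1}$ is a program, and it traces the red curve on $\Gamma_1=\{y=-4x\}$.

*Step 3: The blue curve.* Construct $F_0$ for the reversed graph, whose edges are $(N-1-j,N-1-i)$. Let $G$ be its conjugate by $(x,y)\mapsto(4N-1-x,3-y)$, and let $\Gamma_2=\{y=3\}$.

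The *blue* curve $G(\Gamma_2)$ runs along $y=3$ from right to left. For each original edge $(i,j)$ it takes the detour
$$(4i+3,3)\to(4i+3,2)\to(4j+1,2)\to(4j+1,3-Y)\to(4i+1,3-Y)\to(4i+1,3).\tag{13}$$

*Step 4: The common points.* The right red ray has $x>4N$ and $y<0$, so it misses the blue curve. The left red ray has $x<2$ and $y=8-4x$. It could meet blue only where $5/4\le x<2$ and $0<y\le3$. No blue point lies there, because the edge leaving $0$ removes the interval $1<x<3$ from the line $y=3$.

The rest of the red curve has $y\ge0$, and the blue curve has $y\le3$. Red vertical segments have even abscissas, and blue ones have odd abscissas. Within $0\le y\le3$, red horizontal segments have height 0 or 1, and blue ones have height 2 or 3. A common point therefore lies on a vertical segment of one color and a horizontal segment of the other.

By (12) and (13), the only possibilities are the following, where $v$ is a non-isolated vertex.

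| Common point | Condition | Outcome |
|---|---|---|
| $(4v+2,3)$ | $v$ has no outgoing edge | sink |
| $(4v+1,0)$ | $v\ne0$ has no incoming edge | source |
| $(4v+2,2)$ | $4i+3\le4v+2\le4j+1$ for an edge $(i,j)$ | overlap |
| $(4v+1,1)$ | $4i+2\le4v+1\le4j$ for an edge $(i,j)$ | overlap |

A meeting supplies the parameters of both curves. So it identifies $v$ and, in the last two rows, the edge $(i,j)$. By Step 1 it yields a solution.

If there are no violations, $0$ is the only source. The edges then form one increasing path, which has one sink $v$ and no overlap. The only common point is $(4v+2,3)$. Red visits it once, on the last segment of the detour into $v$. Blue also visits it once, since blue waits only at odd abscissas. Hence the meeting is unique. ∎

### 6.8 Proofs of Corollaries 2 and 3

For Corollary 2 we use the standard rounding of approximate complementary solutions (see, e.g., [10]). Given $\pi$ with $\mathrm{Expl}(\pi)\le\epsilon$, take the point of $\mathcal Q$ from (F2). Let $I$ be the set of indices $i$ with $L_i\le z_i$. The linear function
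$$\sum_{i\in I}L_i+\sum_{i\notin I}z_i$$
is nonnegative on $\mathcal Q$, and it is at most $4(T+1)\sqrt\epsilon$ at this point.

Its minimum over $\mathcal Q$ is a rational number whose bit length is polynomial in $n$, uniformly in $I$. For $\epsilon=2^{-n^c}$ with $c$ large, the minimum must be zero. Linear programming and (F1) then give an exact equilibrium in polynomial time. This proves part 1. Part 2 follows from (F3) after increasing $c$.

For Corollary 3, if $A=1$ there is only one policy. If $S=1$, the times decouple, and each is solved by at most $2^A$ linear programs.

If $S,A\ge2$, pad a switching game with unreachable states and with actions that behave like action 0 but pay one unit less. No equilibrium puts mass on the new pairs, so Theorem 1 applies. ∎

## 7 Extensions

One aim of [7] is to recover all equilibria when there are finitely many. Because Theorem 5 gives a bijection, it also limits that task.

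**Proposition 11.** *For switching games with finitely many Nash equilibria, deciding whether there is more than one is NP-hard, and counting them is #P-hard.*

*Proof.* Given a Boolean circuit $\beta$ on $0\le j<2^n$, let $h(2j+2)=\beta(j)$, and let $h$ vanish at the other integers. Put $R=2^{n+1}+2$. By Proposition 8 and the bending argument of Section 6.7, a program maps the line $y=-x$ bijectively onto the graph of
$$x\mapsto1-h(x)-x+\max\{0,\min\{x,R\}\}.$$
This function vanishes exactly at $R+1$ and at the points $2j+2$ with $\beta(j)=1$. Take $G$ empty and $\Gamma_2=\{y=0\}$. Theorem 5 gives a game with exactly $1+|\beta^{-1}(1)|$ equilibria. ∎

Results of this kind are classical for bimatrix games with many actions [3].

Whether switching games are PPAD-hard remains open. Our rewards also have polynomially many bits, and Theorem 1 gives no lower bound at inverse-polynomial accuracy.
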